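# Variance-Penalized Bellman Operators Beyond Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A KL-robust Bellman operator is often simplified by subtracting a variance, weighted by $1/(2\lambda)$, from the mean of the Q-values. The simplified operator is quadratic and not monotone. The usual theory of dynamic programming covers it for $\lambda\ge 2V_{\max}$, where $V_{\max}=R_{\max}/(1-\gamma)$. We determine how far the temperature $\lambda$ can really be lowered. When states may either penalize or reward variance, value iteration converges on every MDP for $\lambda>\frac{2\gamma}{1+\gamma}V_{\max}$. When all states penalize and $\gamma\ge0.95$, it converges for $\lambda>\gamma V_{\max}$. Both thresholds are exact: below them, a two-state MDP has no fixed point. The proofs extend the operator to complex values and replace monotonicity by the Schwarz–Pick lemma. We also find the exact uniqueness and existence thresholds when the temperature is tuned to a KL radius.

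## 1 Introduction

Penalizing variance is one of the cheapest ways to make a reinforcement learning agent cautious. Smirnova, Dohmatob and Mary (2019) derive such a penalty from distributional robustness. They let an adversary perturb the policy within a KL ball. To handle continuous actions, their Section 4.1 expands the resulting operator in the inverse temperature, which gives

$$
[\mathcal TV](s)=\mathbb E_{a\sim\mu}Q_V(s,a)-\frac1{2\lambda}\operatorname{Var}_{a\sim\mu}Q_V(s,a).\tag{1}
$$

The opposite sign gives an exploration bonus. Their convergence analysis concerns the operator before the expansion.

In this work, we ask when the expanded operator (1) defines a value function, and when iterating it finds that function.

The established approach to such questions is to show that the backup over actions is monotone, or at least non-expansive in $\ell_\infty$ norm (Littman & Szepesvári, 1996; Ruszczyński, 2010). The mean–variance functional is monotone only while no outcome exceeds the mean by more than $\lambda$ (Maccheroni et al., 2009). This yields convergence for $\lambda\ge2V_{\max}$. At lower temperatures, improving a rare good action can lower the value of a state, and the argument stops.

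We show that dynamic programming survives a penalty about twice as strong, and no more. Our contributions are the following:

- For penalties and bonuses mixed arbitrarily across states, we give the exact threshold for every discount factor. We also give the convergence rate, up to a factor of three in its gap to one.
- For pure penalties, we give the exact threshold for existence of a fixed point. We prove that it is also the threshold for convergence when $\gamma\ge0.95$.
- For temperatures tuned to a KL radius, we give the exact radii at which uniqueness and existence are lost.
- We extend the convergence result to the gradient approximation used with Gaussian policies, and we express the fixed point through reward modifications.

## 2 Preliminaries

We consider an MDP with finite sets $\mathcal S$ and $\mathcal A$, transitions $p(s'|s,a)$ and discount $\gamma\in(0,1)$. Rewards satisfy $|r(s,a)|\le R_{\max}$ with $R_{\max}>0$. We write

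$$
V_{\max}=\frac{R_{\max}}{1-\gamma},\qquad Q_V(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s').
$$

For a distribution $\mu$ on $\mathcal A$ and $X\in\mathbb R^{\mathcal A}$, the expansion behind (1) is

$$
\min_{\tilde\mu}\big\{\mathbb E_{\tilde\mu}X+\lambda D_{\rm KL}(\tilde\mu\|\mu)\big\}
=\mathbb E_\mu X-\frac{\operatorname{Var}_\mu X}{2\lambda}+O(\lambda^{-2}).
$$

We use the **Schwarz–Pick lemma** in the following form: a holomorphic map $f$ of the open unit disc into itself satisfies $|f'(0)|\le1-|f(0)|^2$.

For an interval $I$ with endpoints $l<u$, set

$$
\omega_I(x)=\frac{(x-l)(u-x)}{u-l}.
$$

Then $dx/\omega_I(x)$ is the hyperbolic length element of $I$.

## 3 Variance-penalized value iteration

Section 3.1 defines the operators and proves the inequality that replaces monotonicity. Section 3.2 states the two exact thresholds. Section 3.3 treats temperatures tuned to a radius.

### 3.1 Variance-penalized Bellman operator

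**Definition 1 (Quadratic Bellman operator).** A *backup at temperature* $\lambda>0$ is a map

$$
F(X)=\mathbb E_\mu X-\frac{q(X)}{2\lambda},
$$

where $\mu$ is a distribution on $\mathcal A$ and $q$ is a real quadratic form with $|q(X)|\le\operatorname{Var}_\mu X$ for all $X$. It is *penalizing* if $q=\tau\operatorname{Var}_\mu$ with $\tau\in[0,1]$. Given a nonempty set $\mathcal F_s$ of backups for each state, define

$$
[\mathcal BQ](s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)\sup_{F\in\mathcal F_{s'}}F\big(Q(s',\cdot)\big).\tag{2}
$$

The state-value form is $[\mathcal TV](s)=\sup_{F\in\mathcal F_s}F(Q_V(s,\cdot))$. Since $Q_{\mathcal TV}=\mathcal BQ_V$, the iterates and fixed points of the two forms correspond.

A single backup per state with $q=\operatorname{Var}_{\mu(\cdot|s)}$ gives (1). Multiples of the variance give state-dependent temperatures of either sign with $|\lambda(s)|\ge\lambda$. The supremum allows a choice of policy. Variance over the next state is covered by treating the pairs $(a,s')$ as actions.

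**Remark.** The $\ell_\infty$ norm does not suffice. Let $x=2V_{\max}/\lambda>1$. Take two actions with values $\pm V_{\max}$, and give the better one probability $(x-1)/(2x)$. The gradient of the backup in (1) then has $\ell_1$ norm $(x+1/x)/2$. This exceeds $1/\gamma$ once $\gamma$ is close to one. At $\lambda=V_{\max}$ it equals $5/4$.

Dividing rewards and values by $\lambda$ reduces every statement to the case $\lambda=1$.

**Lemma 1 (Hyperbolic non-expansion).** *Let $F$ be a backup at temperature $1$ and $I$ an open interval of length $D$. Let $I^+$ be $I$ lengthened by $(D-2)^2/8$ at each end. For all $X\in I^{\mathcal A}$ we have $F(X)\in I^+$ and*

$$
\sum_a|\partial_aF(X)|\,\omega_I(X_a)\le\omega_{I^+}\big(F(X)\big).\tag{3}
$$

*The same holds for the closed intervals.*

*Proof.* The polynomial $c\mapsto q(X+c\mathbf 1)$ is bounded, hence constant. So $F$ commutes with translations, and we may take $I=(-t,t)$. Then $I^+=(-h,h)$ with $h=(1+t^2)/2$.

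Extend $F$ and $q$ to $\mathbb C^{\mathcal A}$ as polynomials. Given $Z$, choose $\phi$ with $q(e^{i\phi}Z)=|q(Z)|$, and write $e^{i\phi}Z=U+iW$ with $U,W$ real. Taking real parts,

$$
|q(Z)|=q(U)-q(W)\le\operatorname{Var}_\mu U+\operatorname{Var}_\mu W=\mathbb E_\mu|Z|^2-|\mathbb E_\mu Z|^2 .
$$

Since $y-y^2/2\le1/2$ for all real $y$,

$$
|F(Z)|\le|\mathbb E_\mu Z|+\tfrac12|q(Z)|\le\tfrac12\big(1+\|Z\|_\infty^2\big).\tag{4}
$$

Thus $F$ maps the open polydisc of radius $t$ into the open disc of radius $h$.

Put $x_a=X_a/t$, and let $\sigma_a\in\{\pm1\}$ be a sign of $\partial_aF(X)$. Define

$$
Z_a(\zeta)=t\,\frac{x_a+\sigma_a\zeta}{1+x_a\sigma_a\zeta},\qquad f(\zeta)=\frac{F(Z(\zeta))}{h}.
$$

Then $f$ maps the unit disc into itself, and $Z_a'(0)=2\sigma_a\omega_I(X_a)$. The inequality $|f'(0)|\le1-f(0)^2$ is exactly (3). The closed case follows by continuity. ∎

For $D=2$ we have $I^+=I$. The backup therefore preserves every interval of length $2\lambda$ and does not expand its hyperbolic metric. Monotonicity is guaranteed only on intervals of length $\lambda$.

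**Lemma 2 (Weighted contraction).** *Let $w$ be positive and concave on a bounded open interval $I$, let $J\subset I$ be a compact interval, and let $\kappa<1$. Suppose that every backup $F$ in (2), every $X\in I^{\mathcal A}$ and every $|r|\le R_{\max}$ satisfy*

$$
r+\gamma F(X)\in J,\qquad \gamma\sum_a|\partial_aF(X)|\,w(X_a)\le\kappa\,w\big(r+\gamma F(X)\big).\tag{5}
$$

*Then $\mathcal B$ is a $\kappa$-contraction of $I^{\mathcal S\times\mathcal A}$ for the metric*

$$
d_w(Q,Q')=\max_{s,a}\Big|\int_{Q(s,a)}^{Q'(s,a)}\frac{dx}{w(x)}\Big|,
$$

*and it has exactly one fixed point there.*

*Proof.* First select one backup $F_{s'}$ per state. By (5) and Jensen's inequality,

$$
\sum_{s',a'}\Big|\frac{\partial[\mathcal BQ](s,a)}{\partial Q(s',a')}\Big|w(Q(s',a'))
\le\kappa\sum_{s'}p(s'|s,a)\,w\big(r(s,a)+\gamma F_{s'}(Q(s',\cdot))\big)
\le\kappa\,w\big([\mathcal BQ](s,a)\big).
$$

Change each coordinate by $\psi$, where $\psi'=1/w$. The domain remains a box, and the Jacobian has $\ell_\infty$ operator norm at most $\kappa$. So the map is a $\kappa$-contraction for $d_w$.

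In general, $\mathcal B$ is the coordinatewise supremum of these maps over all selections. Since $\psi$ is increasing, the supremum keeps the Lipschitz constant. Banach's theorem on $J^{\mathcal S\times\mathcal A}$ gives the fixed point. ∎

### 3.2 Exact temperature thresholds

Define

$$
\lambda_\pm=\frac{2\gamma}{1+\gamma}V_{\max},\qquad\lambda_-=\gamma V_{\max}.
$$

**Theorem 1 (Penalties and bonuses).** *Consider (2) with arbitrary backups at temperature $\lambda$, and let $\theta=\lambda_\pm/\lambda$.*

**(A) Convergence.** *If $\theta<1$, there is exactly one fixed point $Q^\circ$ with $\|Q^\circ\|_\infty<\lambda/\gamma$. For $\|Q_0\|_\infty\le V_{\max}$,*

$$
\|\mathcal B^tQ_0-Q^\circ\|_\infty\le K\kappa^t\|Q_0-Q^\circ\|_\infty,\tag{6}
$$

*where*

$$
K=\frac1{1-\theta^2},\qquad \kappa=\Big(1+\frac{1-\gamma^2}2\sqrt{1-\theta^2}\Big)^{-1}.
$$

**(B) Sharp threshold.** *If $\theta=1$, a fixed point exists. If $\theta>1$, there is a two-state instance with no fixed point, on which the iterates are unbounded from every start.*

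**(C) Sharp rate.** *If $\theta<1$, there is a two-state instance whose asymptotic rate $\kappa'$ satisfies $1-\kappa'\le3(1-\kappa)$.*

*Proof.* See Appendix A.1 and Example 1 in Section 6. ∎

The worst instance in Theorem 1 has one optimistic and one pessimistic state. If all states are pessimistic, as in (1), the threshold is lower.

**Theorem 2 (Pure penalties).** *Consider (2) with penalizing backups, and let $\theta=\lambda_-/\lambda$.*

**(A) Existence.** *If $\theta\le1$, a fixed point exists. If $\theta>1$, there is a two-state instance of (1) with no fixed point, on which the iterates are unbounded from every start.*

**(B) Convergence.** *Let $\gamma\ge0.95$ and $\theta<1$. There is exactly one fixed point $Q^\circ$ with all entries in $\big((2-3/\gamma)\lambda,\ \lambda/\gamma\big)$. For $\|Q_0\|_\infty\le V_{\max}$, the bound (6) holds with*

$$
K=\frac2{1-\theta},\qquad\kappa=1-\tfrac12(1-\gamma)^2(1-\theta^2).
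$$

**(C) Role of the discount.** *For all sufficiently small $\gamma$, there is a four-state instance of (1) with $\theta<1$ and more than one fixed point in that range.*

*Proof.* See Appendix A.2 and Examples 2 and 3 in Section 6. ∎

**Remark.** Uniqueness must refer to a range, because a quadratic equation can have a second, spurious root. The ranges above cannot be enlarged: as $\theta\uparrow1$, the two roots in Example 1 merge at $\pm\lambda/\gamma$, and those in Example 2 merge at the endpoints of the range in Theorem 2.

The bounds carry over to inexact updates.

**Corollary 1 (Estimation errors).** *Assume the hypotheses of Theorem 1(A) or Theorem 2(B). Let $Q_t=\mathcal BQ_{t-1}+\delta_t$, where also $\|r+\delta_t\|_\infty\le R_{\max}$. Then*

$$
\|Q_t-Q^\circ\|_\infty\le K\Big(\kappa^t\|Q_0-Q^\circ\|_\infty+\sum_{j=1}^t\kappa^{t-j}\|\delta_j\|_\infty\Big).
$$

*Proof.* Both proofs in the appendix provide a box that contains $Q_0$ and is invariant for every reward bounded by $R_{\max}$. On it, $\max w/\min w\le K$. So $Q_t$, $\mathcal BQ_{t-1}$ and $Q^\circ$ lie in this box. Now iterate

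$$
d_w(Q_t,Q^\circ)\le\kappa\, d_w(Q_{t-1},Q^\circ)+\frac{\|\delta_t\|_\infty}{\min w}.\qquad∎
$$

For fixed $\lambda/\lambda_\pm>1$, errors are therefore amplified by $O(1/(1-\gamma))$, as in ordinary policy evaluation.

### 3.3 Extension to temperatures tuned to a radius

Smirnova et al. choose the temperature by maximizing the Lagrangian dual of a KL constraint of radius $\epsilon$. Applied to (1), this rule gives

$$
\sup_{\lambda>0}\Big\{\mathbb E_\mu X-\frac{\operatorname{Var}_\mu X}{2\lambda}-\lambda\epsilon\Big\}
=\mathbb E_\mu X-\sqrt{2\epsilon\operatorname{Var}_\mu X}.\tag{7}
$$

Let $\mathcal B_\epsilon$ be the operator (2) with backups of the form (7). The triangle inequality gives the Lipschitz constant $\gamma(1+\sqrt{2\epsilon})$, and so contraction for radii of order $(1-\gamma)^2$. The true thresholds are of order $1-\gamma$.

**Theorem 3 (Exact radii).**

**(A) Uniqueness.** *$\mathcal B_\epsilon$ has exactly one fixed point on every instance if and only if $\epsilon<(1-\gamma^2)/(2\gamma^2)$. It is then an $\ell_\infty$ contraction with modulus $\gamma\sqrt{1+2\epsilon}$.*

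**(B) Existence.** *$\mathcal B_\epsilon$ has a fixed point on every instance if and only if $\epsilon<2(1-\gamma)/\gamma^2$.*

*Proof.* By Cauchy–Schwarz, (7) is the minimum of $\mathbb E_\mu[(1+u)X]$ over all $u$ with $\mathbb E_\mu u=0$ and $\mathbb E_\mu u^2\le2\epsilon$. Every such $u$ has $\mathbb E_\mu|1+u|\le\sqrt{1+2\epsilon}$. This proves the contraction claim.

The negative part of $1+u$ has mean at most $\nu^*=(\sqrt{1+2\epsilon}-1)/2$. Hence (7) lies between $\min X-\nu^*(\max X-\min X)$ and $\max X$. The condition in (B) is equivalent to $\gamma(1+\nu^*)<1$. Under it, every large $N$ satisfies

$$
R_{\max}+\gamma(1+\nu^*)N+\gamma\nu^*V_{\max}\le N.
$$

So $[-N,V_{\max}]^{\mathcal S\times\mathcal A}$ is invariant, and Brouwer's theorem applies. Example 4 proves both converses. ∎

## 4 Continuous control

Smirnova et al. take two further steps for continuous actions. They linearize the Q-function around the mean action, and they move the variance term into the reward. We examine each step.

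### 4.1 Gaussian policies

Let $\mathcal S$ be finite, let actions range over $\mathbb R^d$, and let the policy at $s$ be $\mathcal N(\bar a_s,\Sigma_s)$. Assume that rewards have the form $r(s,s')$ with $|r|\le R_{\max}$, and that $p(s'|s,a)$ is differentiable in $a$. Linearizing $Q_V(s,\cdot)$ at $\bar a_s$ turns (1) into

$$
[\mathcal TV](s)=Q_V(s,\bar a_s)-\frac{g_s^\top\Sigma_sg_s}{2\lambda},\qquad g_s=\nabla_aQ_V(s,\bar a_s).\tag{8}
$$

Let $\mathcal I_s$ be the Fisher information of $a\mapsto p(\cdot|s,a)$ at $\bar a_s$. Put $\iota=\max_s\|\Sigma_s^{1/2}\mathcal I_s\Sigma_s^{1/2}\|_{\rm op}$, and assume $\iota>0$.

**Proposition 1.** *If $\lambda>\iota\lambda_\pm$, the iterates of (8) converge geometrically from every $\|V_0\|_\infty\le V_{\max}$. If $\lambda<\iota\lambda_-$, a fixed point may fail to exist.*

*Proof.* Let $\mu=p(\cdot|s,\bar a_s)$ and $X(s')=r(s,s')+\gamma V(s')$. Let $\ell=\nabla_a\log p$ on the support of $\mu$. Off the support, $\nabla_ap$ vanishes because $p\ge0$. Thus $\mathbb E_\mu\ell=0$ and $g_s=\mathbb E_\mu[\ell(X-\mathbb E_\mu X)]$.

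Cauchy–Schwarz, as in the Cramér–Rao bound, gives $g_s^\top\Sigma_sg_s\le\iota\operatorname{Var}_\mu X$. So (8) uses backups at temperature $\lambda/\iota$, with successor states as actions, and Theorem 1 applies.

With $d=1$ and two successors, $g_s^\top\Sigma_sg_s=\Sigma_s\mathcal I_s\operatorname{Var}_\mu X$. Example 2 then gives the second claim. ∎

### 4.2 Reward modification

Shaping the reward by $\gamma\Phi(s')-\Phi(s)$, with $\Phi$ a multiple of the variance, does not produce the fixed point of (1). At a fixed point of the shaped evaluation, $Q+\Phi$ solves the ordinary Bellman equation, so the advantages are unchanged (Ng et al., 1999). A sequence of reward modifications does work, throughout the range of Theorem 1.

**Proposition 2.** *Take one backup $(\mu_s,q_s)$ per state, and let $\lambda>\lambda_\pm$. Let $Q^{(n)}$ be the ordinary action-value function of $\mu$ for the reward $r^{(n)}$, where $r^{(0)}=r$ and*

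$$
r^{(n)}(s,a)=-\frac\gamma2\sum_{s'}p(s'|s,a)\sum_{i+j=n-1}q_{s'}\big(Q^{(i)}(s',\cdot),Q^{(j)}(s',\cdot)\big).
$$

*Here $q_s(\cdot,\cdot)$ is the symmetric bilinear form of $q_s$, which for (1) is the covariance. Then*

$$
Q^\circ=\sum_{n\ge0}\lambda^{-n}Q^{(n)},\qquad\|Q^{(n)}\|_\infty\le\lambda_\pm^{n+1}/\gamma .
$$

*Proof.* Scale so that $\lambda_\pm=1$, and replace $1/\lambda$ by a complex number $\zeta$ with $|\zeta|<1$. The bound (4) still holds, and

$$
R_{\max}+\frac\gamma2\big(1+\gamma^{-2}\big)=\frac1\gamma.
$$

So the iterates from $Q_0=0$ are polynomials in $\zeta$, bounded by $1/\gamma$ on the unit disc. By Theorem 1 they converge for $\zeta\in(0,1)$. By Vitali's theorem they converge on the whole disc to a holomorphic solution of the fixed-point equation. Matching powers of $\zeta$ identifies the coefficients, and Cauchy's estimate bounds them. ∎

## 5 Related work

**Risk-sensitive MDPs.** The frameworks of Littman and Szepesvári (1996) and Ruszczyński (2010) require non-expansive or monotone backups. Asadi and Littman (2017) show that losing this property can create several fixed points. Maccheroni et al. (2009) identify where mean–variance preferences are monotone and modify them elsewhere. We keep the functional unmodified. Mannor and Tsitsiklis (2011) and Ma et al. (2022) optimize a single variance criterion for the whole process, which is a different objective from the nested penalty (1).

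**Robust MDPs.** Variance expansions of divergence-robust objectives are well known; see Duchi and Namkoong (2019). The closest work to Section 3.3 is that of Wang and Zhang (2026). They use (7), with variance over the next state, to build a learning algorithm for small radii. The sufficient conditions of Theorem 3 apply to that form as well. Clavier et al. (2022) instead penalize the standard deviation of the full return, and our results do not cover their scheme.

**Holomorphic contraction.** Obtaining fixed points from holomorphy is the idea of Earle and Hamilton (1970). Helton, Rashid Far and Speicher (2007) use it for a quadratic matrix equation. The polydisc form of the Schwarz–Pick lemma is classical (Rudin, 1969). The affine estimate in Appendix A.1 is a one-dimensional case of the contraction principle of Birkhoff (1957). Marinacci and Montrucchio (2010) apply a related metric to monotone recursive utilities. To our knowledge, the use of (4) in dynamic programming and the exact thresholds are new.

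## 6 Examples

This section proves the negative statements. We write $R=R_{\max}$ and use primes for the next iterate. Examples 1–3 take $\lambda=1$.

**Example 1 (Theorem 1(B) and (C)).** There are two states and two actions, each labelled $\pm$. Action $\pm$ pays $\pm R$ and leads to state $\pm$. Each state plays the action with its own label with probability $(1+\gamma)/2$. State $+$ uses $q=-\operatorname{Var}$, and state $-$ uses $q=\operatorname{Var}$.

Let $x$ be half the difference between the two Q-values, and put $R_c=(1-\gamma^2)/(2\gamma)$, so that $R=\theta R_c$. Both states have variance $(1-\gamma^2)x^2$. Hence

$$
x'=R+\gamma^2x+\tfrac12\gamma(1-\gamma^2)x^2=x+R_c\big[\theta-1+(1-\gamma x)^2\big].
$$

If $\theta>1$, then $x$ grows by at least $R_c(\theta-1)$ at every step. If $\theta<1$, the iterates from $Q_0=0$ increase to $(1-\sqrt{1-\theta})/\gamma$, at the asymptotic rate

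$$
\kappa'=1-(1-\gamma^2)\sqrt{1-\theta}.
$$

The rate in Theorem 1 satisfies $1-\kappa\ge\frac13(1-\gamma^2)\sqrt{1-\theta^2}\ge\frac13(1-\kappa')$.

**Example 2 (Theorem 2(A)).** A good state is absorbing and pays $R$. A bad state has two actions: *stay* pays $-R$, and *leave* pays $R$ and leads to the good state. The policy leaves with probability $p$. Under (1), the gap $y=Q(\text{leave})-Q(\text{stay})$ obeys

$$
y'=2R+\gamma(1-p)y+\tfrac12\gamma p(1-p)y^2 .
$$

Take $p=(1-\gamma)/(2-\gamma)$. Put $R_0=(1-\gamma)/\gamma$ and $D=4/\gamma-2$, so that $R=\theta R_0$. Then

$$
y'=y+2R_0\big[\theta-1+(1-y/D)^2\big].
$$

For $\theta>1$ there is no fixed point, and $y\to\infty$.

**Example 3 (Theorem 2(C)).** Each state $s\in\{1,2,3,4\}$ has two equally likely actions. One pays $-\Delta_s/\gamma$ and leads to $i_s$. The other pays $\Delta_s/\gamma$ and leads to $j_s$.

| $s$ | $1$ | $2$ | $3$ | $4$ |
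|---|---|---|---|---|
| $(i_s,j_s)$ | $(1,2)$ | $(3,1)$ | $(3,4)$ | $(1,3)$ |
| $\Delta_s$ | $0.9725$ | $0.5$ | $0.9725$ | $0.5$ |

Here $\theta=0.9725/(1-\gamma)$, which is below one for small $\gamma$. In the variable $W=-\gamma^2V/2$, the operator (1) reads

$$
W_s'=\tfrac\gamma2(W_{i_s}+W_{j_s})+\tfrac14(\Delta_s+W_{i_s}-W_{j_s})^2 .
$$

At $\gamma=0$ this has the fixed point $(0.49,\,0.0625,\,0.49,\,0.0625)$. Split perturbations into even and odd parts under the exchange $1\leftrightarrow3$, $2\leftrightarrow4$. The Jacobian $M$ then has the blocks

$$
\begin{pmatrix}0.7&-0.7\\0&0\end{pmatrix},\qquad\begin{pmatrix}0.7&-0.7\\-0.5&0\end{pmatrix}.
$$

Thus $\det(\mathrm{Id}-M)=0.3\cdot(-0.05)<0$. By the implicit function theorem, the fixed point persists for small $\gamma>0$ with a negative determinant. Its Q-values satisfy $\gamma Q\in(-2,1)$, so they lie in the range of Theorem 2.

The determinant is the same for $\mathcal B$, because $\det(\mathrm{Id}-AB)=\det(\mathrm{Id}-BA)$. This fixed point therefore has index $-1$. By (9) in the appendix, $\mathcal B$ maps the closed box into its interior, so $\mathrm{Id}-\mathcal B$ has Brouwer degree $+1$ there. Hence the box contains another fixed point.

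**Example 4 (Theorem 3).** Let $\nu(p)=\sqrt{2\epsilon p(1-p)}-p$. It vanishes at $p=0$ and equals $\nu^*$ at $p=\nu^*/(1+2\nu^*)$, so it takes every value in between.

If $\gamma(1+\nu^*)\ge1$, use the MDP of Example 2 with $p$ chosen so that $\gamma(1+\nu(p))=1$. Then

$$
y'=2R+\gamma(1-p)y+\gamma(\nu(p)+p)|y|\ge y+2R,
$$

and there is no fixed point.

If $\gamma\sqrt{1+2\epsilon}=\gamma(1+2\nu^*)\ge1$, choose $p$ so that $\nu=\nu(p)$ satisfies $\gamma(1+2\nu)=1$. Take two states. Each stays with reward $0$ or, with probability $p$, switches with reward $R$. While $\gamma|V_1-V_2|\le R$,

$$
V_1'=\gamma(1+\nu)V_1-\nu(R+\gamma V_2),
$$

and symmetrically for $V_2$. The difference $V_1-V_2$ is preserved, and the mean is fixed at $-\nu R/(1-\gamma)$. This gives a segment of fixed points.

## 7 Conclusion

The variance approximation of the KL-robust Bellman operator stays well posed far outside its monotone range. The table compares the thresholds for $\gamma=0.99$ and $R_{\max}=1$.

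| Operator | Standard argument | Exact threshold |
|---|---|---|
| Penalties and bonuses | $\lambda\ge200$ | $\lambda\approx99.50$ |
| Pure penalties | $\lambda\ge200$ | $\lambda=99$ |
| Tuned temperature | $\epsilon<5.1\times10^{-5}$ | $\epsilon\approx0.0102$ for uniqueness, $0.0204$ for existence |

Two questions remain open. For pure penalties with $\gamma<0.95$, we do not settle convergence in the window $\lambda_-<\lambda\le\lambda_\pm$, whose width is less than $R_{\max}/2$. Our results also concern policy evaluation and value iteration only. They do not cover modified policy iteration with changing policies, whose usual analysis relies on monotonicity.

## A Appendix

Throughout, $\lambda=1$. Backups have uniformly bounded coefficients, so $\mathcal B$ is continuous.

### A.1 Convergence with penalties and bonuses

Let $I=(-1/\gamma,1/\gamma)$, $w=\omega_I$ and $\beta=(1+\gamma^2)/2$. In Lemma 1 we then have $I^+=(-h,h)$ with $h=\beta/\gamma^2$. Also $R_{\max}=\theta(1-\beta)/\gamma$.

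For $X\in\bar I^{\mathcal A}$ and $|r|\le R_{\max}$, write $F(X)=hx$ and $r=\xi(1-\beta)/\gamma$. Then $|x|\le1$, $|\xi|\le\theta$ and

$$
r+\gamma F(X)=z/\gamma,\qquad z=\beta x+(1-\beta)\xi .
$$

If $\theta\le1$, the closed box is invariant, and Brouwer's theorem gives a fixed point. If $\theta<1$, then $|z|\le\beta+(1-\beta)\theta<1$, which provides the interval $J$ of Lemma 2.

**Contraction.** Put $\sigma=\sqrt{1-\theta^2}$. The arithmetic–geometric mean inequality gives $(1-\sigma)+(1+\sigma)x^2\ge2\theta|x|$. Hence $1-2\xi x+x^2\ge\sigma(1-x^2)$, and

$$
\begin{aligned}
1-z^2&=\beta(1-x^2)+(1-\beta)(1-\xi^2)+\beta(1-\beta)(x-\xi)^2\\
&\ge\beta(1-x^2)+\beta(1-\beta)(1-2\xi x+x^2)\\
&\ge\beta(1-x^2)\big(1+(1-\beta)\sigma\big)=\beta(1-x^2)/\kappa .
\end{aligned}
$$

By Lemma 1,

$$
\gamma\sum_a|\partial_aF(X)|\,w(X_a)\le\gamma\,\omega_{I^+}(F(X))=\frac{\beta(1-x^2)}{2\gamma}\le\kappa\,\frac{1-z^2}{2\gamma}=\kappa\,w\big(r+\gamma F(X)\big).
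$$

So Lemma 2 applies.

**Return to the $\ell_\infty$ norm.** We have $F(\theta X)=\theta\tilde F(X)$, where $\tilde F$ is the backup with form $\theta q$. Therefore

$$
r+\gamma F(\theta X)=\theta\big(r/\theta+\gamma\tilde F(X)\big).
$$

The invariance of $\bar I$ at the critical reward bound $R_{\max}/\theta$ now shows that the box over $\theta\bar I$ is invariant. This box contains $Q^\circ$. It also contains $Q_0$, since $V_{\max}=\theta(1+\gamma)/(2\gamma)\le\theta/\gamma$. On $\theta\bar I$ we have $\max w/\min w=1/(1-\theta^2)$. This proves (6). ∎

### A.2 Convergence with pure penalties

Set

$$
\bar\gamma=1-\gamma,\qquad R_0=\frac{\bar\gamma}\gamma,\qquad D=\frac4\gamma-2,\qquad e=\frac{(D-2)^2}8=2R_0^2,\qquad D'=D+e=\frac2{\gamma^2}.
$$

Then $R_{\max}=\theta R_0$ and $2R_0+\gamma D'=D$.

We work with $Y=1/\gamma-X$, which takes the interval $I=(2-3/\gamma,1/\gamma)$ to $(0,D)$. Write $m=\mathbb E_\mu Y$, $v=\operatorname{Var}_\mu Y$ and $G=m+\tau v/2$. In this coordinate, $r+\gamma F(X)$ becomes $c+\gamma G$ with $c=R_0-r$. Moreover, $|\partial_aF(X)|=\mu(a)\,|1+\tau(Y_a-m)|$.

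For $Y\in[0,D]^{\mathcal A}$ we have $G\ge0$, and Lemma 1 gives $G\le D'$. Hence, for every $\gamma$,

$$
(1-\theta)R_0\le c+\gamma G\le D-(1-\theta)R_0 .\tag{9}
$$

Brouwer's theorem now gives the existence claim in Theorem 2(A).

From here on, $\bar\gamma\le0.05$. Lemma 1 loses a margin $e$ at $Y=0$, where the critical inequality has no room to spare. We compensate by bending the hyperbolic weight near that end. Put

$$
k=\frac12-\frac1D=\frac{\bar\gamma}{1+\bar\gamma},\qquad b=\frac k\gamma=\frac{\bar\gamma}{1-\bar\gamma^2},
$$

$$
w_0(y)=y-\frac{y^2}2+ky^2,\qquad w_1(y)=y-\frac{y^2}2+by^3,\qquad w=\min(w_0,w_1).
$$

Then $w_0=\omega_{(0,D)}$. We have $w=w_1$ on $[0,\gamma]$ and $w=w_0$ on $[\gamma,D]$. On each piece $w''\le-1+6k\le-5/7$, and $w'$ jumps downward at $\gamma$. Therefore

$$
w(y)+\tfrac5{14}y^2\ \text{ is concave on }[0,D],\qquad 0<w\le\tfrac D4<\tfrac57\ \text{ on }(0,D).\tag{10}
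$$

**Lemma 3 (Critical inequality).** *For $Y\in[0,D]^{\mathcal A}$, $\tau\in[0,1]$ and $c\in\{0,2R_0\}$,*

$$
\gamma S\le w(c+\gamma G),\qquad\text{where }S=\mathbb E_\mu\big[\,|1+\tau(Y-m)|\,w(Y)\big].
$$

*Proof.* The left side is convex in $\tau$ and the right side is concave, so it suffices to treat $\tau\in\{0,1\}$. The case $\tau=0$ follows from Jensen's inequality and the case $\tau=1$ for the constant variable $m$. So let $\tau=1$. Since $w\le w_0$, Lemma 1 gives

$$
S\le\frac{(G+e)(D'-G)}{D+2e}.\tag{11}
$$

*Case 1: $c=0$ and $G\ge1$.* Here $w(\gamma G)=\gamma G(1-\gamma G/D)$. By (11), after multiplying out, it suffices to show

$$
eD'\le2eG+\big(\bar\gamma-2\gamma e/D\big)G^2 .
$$

We have $e\le\bar\gamma/9$, $D\ge2$ and $D'\le3$. So the right side is at least $8\bar\gamma/9$, and the left side is at most $\bar\gamma/3$.

*Case 2: $c=0$ and $G\le1$.* Now $m\le1$, so $1+Y-m\ge0$. Hence $S\le\mathbb E[(1+Y-m)w_1(Y)]$.

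Let $T=\mathbb E[Y(Y-m)^2]$. Since $v=\mathbb E[Y(Y-m)]$, Cauchy–Schwarz gives $v^2\le mT\le T$. Using $\mathbb E[Y^2(Y-m)]=T+mv$, we obtain

$$
\mathbb E\Big[(1+Y-m)\Big(Y-\frac{Y^2}2\Big)\Big]=G-\frac{G^2}2-\frac T2+\frac{v^2}8\le G-\frac{G^2}2-\frac{3T}8 .
$$

For the cubic term,

$$
\mathbb EY^3=m^3+2mv+T,\qquad\mathbb E[Y^3(Y-m)]=m^2v+\mathbb E\big[Y(Y-m)^2(Y+m)\big].
$$

Now $m^3+m^2v\le G^3$, $mv\le G\sqrt T$ and $1+Y+m\le2+D=4/\gamma$. Thus

$$
\mathbb E\big[(1+Y-m)Y^3\big]\le G^3+2G\sqrt T+4T/\gamma .
$$

In this case $w(\gamma G)/\gamma=G-\gamma G^2/2+b\gamma^2G^3$. Using $(1-\gamma^2)G^3\le2\bar\gamma G^2$, we get

$$
\frac{w(\gamma G)}\gamma-S\ \ge\ \bar\gamma\Big(\frac12-2b\Big)G^2-2b\,G\sqrt T+\Big(\frac38-\frac{4b}\gamma\Big)T .
$$

We have $b\le1.003\,\bar\gamma\le0.0502$. So the first and last coefficients are at least $0.39\,\bar\gamma$ and $0.16$. Their product is at least $0.062\,\bar\gamma$, while $b^2\le0.051\,\bar\gamma$. The quadratic form in $(G,\sqrt T)$ is therefore nonnegative.

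*Case 3: $c=2R_0$.* Put $z=2R_0+\gamma G$. If $z\le\gamma$, the claim follows from Case 2, because $w$ increases on $[0,\gamma]$. Otherwise $D-z=\gamma(D'-G)$ gives $w(z)=\gamma(D'-G)z/D$. By (11), it suffices to show

$$
\frac{G+e}{D+2e}\le\frac{2R_0+\gamma G}D .
$$

Both sides are affine in $G$ and equal $1$ at $G=D'$. At $G=0$ the inequality holds because $e=2R_0^2\le2R_0$. ∎

**Proof of Theorem 2(B).** Let $c=R_0-r$ with $|r|\le\theta R_0$. Then $c\in(0,2R_0)$ and

$$
c(2R_0-c)=R_0^2-r^2\ge\bar\gamma^2(1-\theta^2).
$$

By (10) and Lemma 3,

$$
\begin{aligned}
w(c+\gamma G)&\ge\min\{w(\gamma G),\,w(2R_0+\gamma G)\}+\tfrac5{14}\,c(2R_0-c)\\
&\ge\gamma S+\tfrac12\bar\gamma^2(1-\theta^2)\,w(c+\gamma G).
\end{aligned}
$$

Together with (9), this is hypothesis (5) for the weight $\tilde w(x)=w(1/\gamma-x)$ on $I$, with the stated $\kappa$. Lemma 2 gives the contraction and the unique fixed point.

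Scaling $q$ by $\theta$ keeps a backup penalizing. So, as in Appendix A.1, the box over $\theta\bar I$ is invariant and contains $Q^\circ$. It contains $Q_0$ because $V_{\max}=\theta/\gamma$ and $\bar I\supset[-1/\gamma,1/\gamma]$.

Finally, $\tilde w(0)=w_0(1/\gamma)\ge1/2$. By concavity, $\tilde w\ge(1-\theta)/2$ on $\theta\bar I$. Hence $\max\tilde w/\min\tilde w\le2/(1-\theta)$ there, which proves (6). ∎
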